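\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\his}{\mathcal{H}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\SD}{\mathit{SD}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\bool}{\{0,1\}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\qw}{\mathrm{QW}}
\newcommand{\pfx}{\mathrm{PFX}}
\newcommand{\few}{\mathit{Few}}
\newcommand{\win}{\mathit{Win}}
\newcommand{\Embed}{\mathtt{Embed}}
\newcommand{\Write}{\mathtt{Write}}
\newcommand{\Read}{\mathtt{Read}}
\newcommand{\Cond}{\mathtt{Cond}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Black-Box Steganography with Quantum Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

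\begin{document}
\maketitle

\begin{abstract}
Dedi\'c, Itkis, Reyzin and Russell showed that a sender who can only sample its channel needs about $2^w$ samples to hide $w$ bits in a document. We ask what happens when the samples are quantum states, while the stegotext and the receiver stay classical. Let documents have $n$ bits and min-entropy $h<n$, and put $\beta=2^{h-n}$. If documents are independent, as in the classical lower bound, then \emph{one} quantum sample per document lets a polynomial-time sender hide $\beta n-O(\log l)$ bits per document, with negligible insecurity, in a stegotext of $l\ge\mathrm{poly}(n)$ documents. For constant $\beta$ this is an exponential saving.

We also prove matching lower bounds. With $q$ quantum samples per document, long messages, one-time keys and unrestricted computation, the optimal rate on these channels is $\beta h+(1-\beta)\min\{h,\log q\}$, up to an additive constant. The gain disappears if security must be perfect, or if $\beta\le1/2$ and documents may depend on the whole history. In both cases the optimum is $\min\{h,\log q\}\pm O(1)$. If the sender can also run the sampler backwards, the same formulas hold with $2\log q$ in place of $\log q$.
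\end{abstract}

\section{Introduction}

A stegosystem turns a secret message into a sequence of documents that looks like ordinary traffic \cite{HLvA02}. It is \emph{black-box} if the sender learns about ordinary traffic only by sampling it, and the receiver cannot sample it at all. Dedi\'c, Itkis, Reyzin and Russell \cite{DIRR09} proved that a secure and reliable black-box sender needs $\Omega(2^w)$ samples per document to send $w$ bits per document. Polynomial-time senders therefore have logarithmic rate. This is so even when the documents are independent and half of all strings are valid at each position.

The reason is that a sender who invents a document risks inventing an invalid one, so it can do no more than choose among its samples. A sender holding a \emph{superposition} of documents has other options, because it can make amplitudes interfere before it measures. We ask how many hidden bits such a sample is worth.

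\subsection{Model}
We keep the model of \cite{DIRR09} and change the sender's oracle. Where a classical sender draws from a distribution $D$, ours receives the state $\ket D=\sum_s\sqrt{D(s)}\ket s$, a \emph{quantum sample} \cite{AT03}. We call this an oracle of \emph{type 1}. An oracle of \emph{type 2} can also be run backwards. Neither is a membership test for the channel. The key, the message, the stegotext and the receiver are classical.

\subsection{Parameters That Matter}
Let $S$ be the size of the alphabet and $h=\log H$ the min-entropy of a document. Three features that hardly affect the classical tradeoff determine the quantum one.

\paragraph*{Density.} The ratio $\beta=H/S$ enters the bound of \cite{DIRR09} only through an error term. Here it is the fraction of the entropy that costs a single sample.

\paragraph*{Memory.} In a \emph{product channel} the documents are independent, though not identically distributed. The classical lower bound already holds for product channels, and the classical constructions work for all channels. Quantumly, the two classes have different optimal rates.

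\paragraph*{Exactness.} With a one-time key, the stateful construction of \cite{DIRR09} is perfectly secure. Quantumly, exponentially small insecurity can be exponentially cheaper than none.

\subsection{Our Contributions}
Let the sender make an expected $q\ge1$ queries per document to an oracle of type $\gamma\in\{1,2\}$, and put
\[
L=\min\{h,\gamma\log q\}.
\]
For $S=2^n$, integer $H$ with $2\le H<S$, sufficiently long messages, one-time keys and unrestricted computation, we determine the optimal rate up to an absolute additive constant.
\begin{center}
\begin{tabular}{lllcc}
Channels & Insecurity & Optimal rate & Lower bound & Construction\\\hline
product & small & $\beta h+(1-\beta)L$ & Theorem~\ref{thm-product} & Theorem~\ref{thm-combined}\\
product, or all & zero & $L$ & Theorem~\ref{thm-perfect} & Theorem~\ref{thm-prefix}\\
all, with $\beta\le1/2$ & small & $L$ & Theorem~\ref{thm-tree} & Theorem~\ref{thm-prefix}
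\end{tabular}
\end{center}
The lower bounds hold over any alphabet. They apply once the stegotext has $l\ge3(h+1)^2$ documents and insecurity plus unreliability is at most $1/4$. The constructions make both quantities at most $2^{-\kappa}$ once $l\ge n^4\kappa$. Each has a version that loses $O(\log l)$ further bits per document and runs in time polynomial in $l$ and the number of queries.

The case $q=1$ is the main surprise. When $\beta=1/2$, our stegosystem $\qw$ hides $n/2-O(\log l)$ bits per document in polynomial time, from one sample per document, and it never decodes incorrectly. A classical sender needs $2^{n/2}/\mathrm{poly}(l)$ samples per document for this rate. Full independence is not required. If each document depends only on its position and its $r$ predecessors, $\qw$ has rate $\beta^{r+1}n-O(\log l)$ (Theorem~\ref{thm-one}).

The gain is confined to dense channels. When $\beta=O(1/h)$, the first row says that type-1 samples are worth only $O(1)$ more bits than classical ones.

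\subsection{Related Work}

\paragraph{Constructions.}
The black-box stegosystems of \cite{HLvA02,Hop04,DIRR09,KRRS09} select among classical samples. Work on quantum steganography, such as \cite{SB10,TB19}, hides information in quantum transmissions. We know of no earlier study of quantum sample access to a classical channel.

The quantum step of $\qw$ is not ours. It is Regev's reduction \cite{Reg09}, in the coding form developed in \cite{CLZ22,YZ24,J25,CT25}, which finds a codeword in a product of sets by decoding the dual code. Liu \cite{Liu23} observed that the algorithm of Yamakawa and Zhandry \cite{YZ24} needs only one state per coordinate. This observation underlies the separations in \cite{GGJL25,BHV26}, which are the closest precedents for our positive result. Steganography asks for more than a point in the support: the output must follow an unknown distribution, which may be non-flat and may have memory. We obtain this guarantee, and on product channels we obtain it at the optimal rate. In steganographic terms, $\qw$ is a coherent version of the wet paper codes of \cite{FGLS05}.

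\paragraph{Bounds on the Rate.}
The sample bounds of \cite{Hop04,DIRR09} concern classical senders. For finding codewords in products of sets, the lower bounds of \cite{YZ24,GGJL25,K26,WY26} concern classical algorithms, and those of \cite{BHV26} concern classical proofs and advice. Ours limit quantum algorithms with sample access, whatever code they use. They rest on a purified oracle, as in Zhandry's recording technique \cite{Zha19}, and on a multiplicative progress measure in the spirit of \cite{Spa08}. The factor $\gamma=2$ is the familiar gain from amplitude amplification \cite{BHMT02}.

\section{Definitions}

\subsection{Channels and Quantum Samples}
Logarithms are to base 2. A \emph{channel} assigns to every history $\his\in\Sigma^*$ a distribution $D_\his$ on an alphabet $\Sigma$ of size $S$. It has min-entropy $h$ if $D_\his(s)\le 1/H$ for all $\his$ and $s$, where $H=2^h$. It is \emph{flat} if every $D_\his$ is uniform on $H$ documents, in which case we also write $D_\his$ for the support. It has \emph{memory $r$} if $D_\his$ depends only on the length of $\his$ and its last $r$ documents. A \emph{product channel} has memory 0, and $D_i$ denotes the distribution of its $i$th document. A sequence of documents is \emph{legal} if it has positive probability.

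\begin{definition}
The \emph{type-1 oracle} of a channel is the isometry $\ket\his\mapsto\ket\his\ket{D_\his}$. The \emph{type-2 oracle} acts on a register with basis $\Sigma\cup\{\bot\}$. Controlled on $\ket\his$, it applies
\[
I-(\ket\bot-\ket{D_\his})(\bra\bot-\bra{D_\his}),
\]
the reflection that exchanges $\ket\bot$ and $\ket{D_\his}$. The history register may be in superposition. It may also hold an idle symbol, on which type 1 appends $\ket\bot$ and type 2 does nothing.
\end{definition}

One type-2 query simulates one type-1 query. Our type-2 constructions work equally well with any unitary that prepares $\ket{D_\his}$, given its inverse.

\subsection{Stegosystems}
\begin{definition}
A \emph{stegosystem} of length $l$ and rate $w$ is a pair $(\SE,\SD)$ sharing a random key $K$. The quantum algorithm $\SE$ takes $K$, a message $m\in\bool^{lw}$ and a history, queries the oracle, and outputs $t\in\Sigma^l$. The algorithm $\SD$ takes $K$, $t$ and the history, has no oracle, and outputs a message.
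\end{definition}

\emph{Unreliability} $\rho$ is the probability that $\SD$ does not return $m$. \emph{Insecurity} $\epsilon$ is the statistical distance between $t$ and $l$ documents drawn from the channel. The encoder may decide by measurement when to stop, so its number of queries is a random variable. Probabilities and expectations include the choice of $K$. We take the worst case over messages, histories and the channels of the class under discussion.

These definitions concern one message per key. Section~\ref{sec-bounded} treats bounded adversaries, and Section~\ref{sec-keys} treats reusable keys.

\section{The Lower Bounds}

A quantum sender has no list of the documents it has seen, so the counting argument of \cite{DIRR09} is unavailable. We look instead at how its final state depends on whether particular documents belong to the channel. Lemma~\ref{lem-switch} shows that this state cannot depend much on many prescribed documents at once. On the other hand, an output that is reliably legal must depend on the membership of about $(1-\beta)l$ of its own documents. Comparing the two facts gives the bound.

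Throughout this section $H$ is an integer with $2\le H<S$, the initial history is empty, and $q\ge1$. A \emph{$q$-algorithm} makes at most $ql$ queries of type $\gamma$ and either outputs some $t\in\Sigma^l$ or fails. By deferring measurements and adding idle queries, we take it to be a sequence of channel-independent isometries and $\lfloor ql\rfloor$ queries. We write $\psi$ for its final state and $\psi_t$ for the component of $\psi$ with output $t$.

\subsection{Dependence on Individual Documents}

A \emph{switch family} of flat channels is specified as follows. The histories are partitioned into \emph{slots}, and all histories in a slot share one distribution. There is a finite set $J$ of \emph{switches}. Each switch $c$ belongs to one slot and consists of two documents $c^0,c^1$. Given $b\in\bool^J$, the support in slot $\nu$ consists of a fixed set together with $c^{b_c}$ for each switch $c$ of $\nu$. The fixed set and the switches of a slot are pairwise disjoint, and the support has size $H$.

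Let $\psi(b)$ be the final state on channel $b$. For $Q\subseteq J$, put $\chi_Q(b)=\prod_{c\in Q}(-1)^{b_c}$ and $\hat\psi(Q)=\E_b[\chi_Q(b)\psi(b)]$, where $b$ is uniform.

\begin{lemma}\label{lem-switch}
Give the switches weights $x_c\ge0$ whose sum in each slot is at most $H/q^\gamma$. Then every $q$-algorithm satisfies
\[
\sum_{Q\subseteq J}\|\hat\psi(Q)\|^2\prod_{c\in Q}(1+x_c)\le e^{4l}.
\]
\end{lemma}

\begin{proof}
Keep $b$ in an extra register that controls the oracle. The vectors $\ket{\chi_Q}=2^{-|J|/2}\sum_b\chi_Q(b)\ket b$ are an orthonormal basis of this register. If it starts in $\ket{\chi_\emptyset}$, the final joint state is
\begin{equation}\label{eq-joint}
\Psi=2^{-|J|/2}\sum_b\ket b\,\psi(b)=\sum_Q\ket{\chi_Q}\,\hat\psi(Q).
\end{equation}
Let $W$ multiply $\ket{\chi_Q}$ by $\prod_{c\in Q}\sqrt{1+x_c}$. We must bound $\|W\Psi\|^2$. This quantity starts at 1 and is unchanged by the algorithm's own operations. It therefore suffices to show that a query $O$ satisfies $\|WOW^{-1}\|\le e^{2/q}$. Since $O$ is block diagonal in the history, and the idle block commutes with $W$, we may fix a slot $\nu$.

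For a switch $c$ of $\nu$, let $\ket{g_c}=(\ket{c^0}-\ket{c^1})/(2\sqrt H)$ and $Z_c\ket b=(-1)^{b_c}\ket b$. The isometry that appends a sample from $\nu$ is
\[
V=I\otimes\ket g+\sum_{c\in\nu}Z_c\otimes\ket{g_c}
\]
for a fixed vector $\ket g$. The vectors $\ket g$ and $\ket{g_c}$ are mutually orthogonal, their squared norms sum to 1, and $\|g_c\|^2=1/(2H)$.

The operator $W^{\pm1}Z_cW^{\mp1}$ sends $\ket{\chi_Q}$ to $\ket{\chi_{Q\triangle\{c\}}}$, multiplied by $\sqrt{1+x_c}$ or its reciprocal. Its norm is thus $\sqrt{1+x_c}$, and its distance from $Z_c$ is $\sqrt{1+x_c}-1\le\sqrt{x_c}$. Put $V^\pm=W^{\pm1}VW^{\mp1}$. By orthogonality,
\[
\|V^\pm\|^2\le1+\sum_{c\in\nu}\frac{x_c}{2H}\le1+\frac1{2q^\gamma},
\qquad
\|V^\pm-V\|^2\le\frac1{2q^\gamma}.
\]
For $\gamma=1$ we have $O=V$, and the first inequality finishes the proof.

For $\gamma=2$ we have $O=I-\Phi\Phi^\dagger$, where $\Phi=I\otimes\ket\bot-V$ has norm $\sqrt2$. Then $WOW^{-1}=I-\Phi^+(\Phi^-)^\dagger$, where $\Phi^\pm=I\otimes\ket\bot-V^\pm$ is within $1/(\sqrt2q)$ of $\Phi$. Hence
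\[
\|WOW^{-1}\|\le\|O\|+\|\Phi^+(\Phi^-)^\dagger-\Phi\Phi^\dagger\|\le1+\frac2q+\frac1{2q^2}\le e^{2/q}.\qedhere
\]
\end{proof}

\subsection{Lower Bound for Product Channels}

We use the hard channels of \cite{DIRR09}. The sets $D_1,\dots,D_l$ are independent uniformly random $H$-subsets of $\Sigma$, and the later $D_i$ are fixed. Put
\[
w^*=\beta h+(1-\beta)L.
\]

\begin{lemma}\label{lem-product}
For every $q$-algorithm and every $A\subseteq\Sigma^l$, the probability over this random channel that the output is legal and lies in $A$ is at most
\[
2e^{-2l/h^2}+2\,\frac{|A|}{S^l}\,2^{(w^*+10)l}.
\]
\end{lemma}

\begin{proof}
Fix $t\in\Sigma^l$, and let $p_t$ be the probability that $t$ is output and is legal. We generate the channel in a way adapted to $t$. For each $i$, choose a uniform $(H-1)$-subset $B_i$ of $\Sigma\setminus\{t_i\}$, a uniform $t_i'\notin B_i\cup\{t_i\}$, and an independent bit $b_i$ with mean $\beta$. Let $D_i=B_i\cup\{t_i\}$ if $b_i=1$, and $D_i=B_i\cup\{t_i'\}$ otherwise. Then $D_i$ is a uniform $H$-subset, and $t$ is legal exactly when $b=\mathbf1$.

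Fix the $B_i$ and $t_i'$, and let $f(b)=\psi_t(b)$. Let $\Delta_if$ be the value at $b_i=1$ minus the value at $b_i=0$, and let $\Delta_E=\prod_{i\in E}\Delta_i$. Fixing the bits outside $E$ leaves a switch family with one switch at each position of $E$. In that family $\Delta_E\psi=\pm2^{|E|}\hat\psi(E)$. Apply Lemma~\ref{lem-switch} with every weight equal to $H/q^\gamma$. Since $1+H/q^\gamma\ge2^{h-L}$ and $f$ is a projection of $\psi$, we get, at every $b$,
\begin{equation}\label{eq-derivative}
\|\Delta_Ef\|\le2^{|E|}\,e^{2l}\,2^{-(h-L)|E|/2}.
\end{equation}

Now expand $f$ with respect to the $\beta$-biased distribution of $b$. With $f_E=\E_b[\Delta_Ef]$,
\[
f(b)=\sum_Ef_E\prod_{i\in E}(b_i-\beta),
\qquad
\E_b\|f\|^2=\sum_E\bigl(\beta(1-\beta)\bigr)^{|E|}\|f_E\|^2.
\]
Split $f(\mathbf1)=\sum_E(1-\beta)^{|E|}f_E$ as $f_{\rm low}+f_{\rm high}$, according to whether $|E|<d$ or $|E|\ge d$, where $d=(1-\beta-1/h)l$. By Cauchy--Schwarz and then Hoeffding's inequality \cite{Hoe63},
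\[
\beta^l\|f_{\rm low}\|^2\le\Bigl(\sum_{|E|<d}(1-\beta)^{|E|}\beta^{l-|E|}\Bigr)\E_b\|f\|^2\le e^{-2l/h^2}\,\E_b\|f\|^2.
\]
For the other part, use (\ref{eq-derivative}), $\sum_E2^{|E|}=3^l$ and $9e^4<2^9$:
\[
\beta^l\|f_{\rm high}\|^2\le\beta^l\,2^{9l}\,2^{-(h-L)d}\le S^{-l}\,2^{(w^*+10)l}.
\]
The probability $p_t$ is the average of $\beta^l\|f(\mathbf1)\|^2$ over the $B_i$ and $t_i'$. The same average of $\E_b\|f\|^2$ is the probability that $t$ is output. Therefore
\[
p_t\le2e^{-2l/h^2}\Pr[t\text{ is output}]+2S^{-l}\,2^{(w^*+10)l}.
\]
Summing over $t\in A$ proves the lemma.
\end{proof}

Let $\few$ be the event that $\SE$, given a uniformly random message, makes at most $ql$ queries.

\begin{theorem}\label{thm-product}
Suppose a stegosystem of rate $w$ has unreliability $\rho$ and insecurity $\epsilon$ on the flat product channels of min-entropy $h$. Then on one of these channels
\[
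\Pr[\few]\le\rho+\epsilon+2e^{-2l/h^2}+2\cdot2^{-(w-w^*-10)l}.
\]
\end{theorem}

\begin{proof}
Let $\win$ be the event that $\few$ occurs and the output is legal and decodes correctly. An illegal output has probability at most $\epsilon$, so
\begin{equation}\label{eq-few}
\Pr[\few]\le\rho+\epsilon+\Pr[\win].
\end{equation}
Fix the key and the decoder's coins, and let $A_m$ be the set of stegotexts that decode to $m$. These sets are disjoint and do not depend on the channel. The average of $|A_m|/S^l$ over $m$ is at most $2^{-lw}$. For each $m$, the encoder becomes a $q$-algorithm if we make it fail instead of exceeding $ql$ queries. Apply Lemma~\ref{lem-product} to $A_m$ and average over $m$, the key and the coins. This gives the stated bound for the random channel, and hence for some fixed channel.
\end{proof}

\subsection{Lower Bound for Perfect Security}

If illegal outputs never occur, the final state must depend on all $l$ output documents.

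\begin{theorem}\label{thm-perfect}
If $\epsilon=0$ in Theorem~\ref{thm-product}, then on some flat product channel of min-entropy $h$,
\[
\Pr[\few]\le\rho+2^{-(w-L-8)l}.
\]
\end{theorem}

\begin{proof}
Fix a key and a message, and follow the proof of Lemma~\ref{lem-product}. Now $f(b)=0$ for every $b\ne\mathbf1$, so $f(\mathbf1)=\Delta_{\{1,\dots,l\}}f$. By (\ref{eq-derivative}),
\[
p_t\le\beta^l(4e^4)^l\,2^{-(h-L)l}\le S^{-l}\,2^{(L+8)l}.
\]
Sum over $t\in A_m$, average over $m$, and apply (\ref{eq-few}).
\end{proof}

\subsection{Lower Bound for Channels with Unbounded Memory}

Assume $H\le S/2$, and identify a subset $\Sigma'$ of $\Sigma$ with $\{1,\dots,H\}\times\bool$. Make each history $\his$ of length less than $l$ a slot of its own. For each $y\le H$, give it a switch $(\his,y)$ with documents $(y,0)$ and $(y,1)$. Longer histories get a fixed flat distribution. Set all switches uniformly at random. A switch now identifies an entire prefix of the stegotext, and this lets us fit the weights in Lemma~\ref{lem-switch} to the target set.

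\begin{lemma}\label{lem-tree}
Let $A\subseteq(\Sigma')^l$ have size at most $(H/q^\gamma)^l\,2^{-16l}$. On this random channel, a $q$-algorithm outputs a legal element of $A$ with probability at most $2^{-l/2}+e^{-l/(h+1)^2}$.
\end{lemma}

\begin{proof}
We may assume $A\neq\emptyset$. Let $T$ be uniform on $A$. If $\his$ has length $i-1$ and is a prefix of an element of $A$, set
\[
x_{(\his,y)}=\frac H{q^\gamma}\,\Pr\bigl[T_i\in\{y\}\times\bool\ \big|\ T_{<i}=\his\bigr].
\]
Set all other weights to zero. These weights satisfy the hypothesis of Lemma~\ref{lem-switch}.

The legality of $t\in A$ is decided by $l$ distinct switches $c_1(t),\dots,c_l(t)$. Put $\omega_i(t)=\log(1+x_{c_i(t)})$, which lies in $[0,h+1]$. The conditional probabilities of the $t_i$ multiply to $1/|A|$, so
\begin{equation}\label{eq-path}
\sum_i\omega_i(t)\ge l\log(H/q^\gamma)-\log|A|\ge16l.
\end{equation}

Let $\Psi$ be as in (\ref{eq-joint}). Let $\Lambda$ project onto the span of the $\ket{\chi_Q}$ with $\prod_{c\in Q}(1+x_c)\ge2^{7l}$. Lemma~\ref{lem-switch} gives $\|\Lambda\Psi\|^2\le e^{4l}2^{-7l}\le2^{-l}$.

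Let $\Pi_t$ project onto the event that $t$ is output and is legal, and let $\Psi'=\sum_{t\in A}\Pi_t\Psi$. In $\Pi_t\Psi$, the qubits $c_1(t),\dots,c_l(t)$ are in a fixed standard basis state. If we measure $Q$ on this vector, the events $c_i(t)\in Q$ are therefore independent and have probability $1/2$ each. By (\ref{eq-path}) and Hoeffding's inequality, the sum of $\omega_i(t)$ over those $i$ with $c_i(t)\in Q$ is below $7l$ with probability at most $e^{-2l/(h+1)^2}$. Different $t$ give orthogonal vectors even after $I-\Lambda$ is applied, so $\|(I-\Lambda)\Psi'\|^2\le e^{-2l/(h+1)^2}$. The probability we want is
\[
\|\Psi'\|^2=\langle\Psi,\Psi'\rangle\le\|\Lambda\Psi\|+\|(I-\Lambda)\Psi'\|\le2^{-l/2}+e^{-l/(h+1)^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-tree}
Let $H\le S/2$. Suppose a stegosystem of rate $w\ge\gamma\log q+18$ has unreliability $\rho$ and insecurity $\epsilon$ on all flat channels of min-entropy $h$. Then on one of these channels
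\[
\Pr[\few]\le\rho+\epsilon+2\cdot2^{-l/2}+e^{-l/(h+1)^2}.
\]
\end{theorem}

\begin{proof}
Define $A_m$ as before. For all but a $2^{-l}$ fraction of messages,
\[
|A_m\cap(\Sigma')^l|\le2^l(2H)^l2^{-lw}\le(H/q^\gamma)^l\,2^{-16l}.
\]
Apply Lemma~\ref{lem-tree} to those messages, and then use (\ref{eq-few}).
\end{proof}

\begin{corollary}\label{cor-rate}
Suppose $l\ge3(h+1)^2$, $\rho+\epsilon\le1/4$, and the expected number of queries is at most $ql$. In the settings of Theorems~\ref{thm-product}, \ref{thm-perfect} and~\ref{thm-tree}, the rate is at most $w^*+13$, $L+11$ and $L+20$, respectively.
\end{corollary}

\begin{proof}
By Markov's inequality, the encoder makes at most $2ql$ queries with probability at least $1/2$. Doubling $q$ raises each of $w^*$, $L$ and $\gamma\log q$ by at most 2. At rates above $w^*+13$, $L+11$ and $\gamma\log q+20$, respectively, the three theorems bound that probability by less than $1/2$. In the last case we also have $w\le h+1$, because a flat channel has only $H^l$ legal stegotexts, which forces $H^l2^{-lw}\ge3/4$.
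\end{proof}

\subsection{Lower Bounds for Computationally Bounded Parties}\label{sec-bounded}

The proofs use security only through a test of legality. As in \cite{DIRR09}, a pseudorandom channel makes this test efficient.

\begin{proposition}
Let $\log S$, $l$, $q$ and the running times of $\SE$ and $\SD$ be polynomial in a security parameter. Assume there are pseudorandom functions, and pseudorandom permutations of $\Sigma$, that are secure against quantum distinguishers making superposition queries, including inverse queries (see \cite{Zha25}). Then Theorems~\ref{thm-product} and~\ref{thm-tree} hold, up to a negligible additive term, when $\epsilon$ bounds only the advantage of classical polynomial-time adversaries with polynomial-size advice about the channel.
\end{proposition}

\begin{proof}
For Theorem~\ref{thm-product}, let $D_1,\dots,D_l$ be the images of a fixed $H$-set under independently keyed pseudorandom permutations. For Theorem~\ref{thm-tree}, set the switches by a pseudorandom function. Every choice of keys gives a flat channel of min-entropy exactly $h$. An adversary holding the keys can test legality, so (\ref{eq-few}) still holds.

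Each channel is obtained from a known one by permuting the documents in each slot. A distinguisher can apply these permutations and their inverses in place, so it can simulate either oracle. It can also decide whether $\win$ occurred. Hence $\Pr[\win]$ is negligibly close to its value on the truly random channel.
\end{proof}

\paragraph{Discussion.}
Lemma~\ref{lem-product} also limits the algorithms of \cite{YZ24,J25} and their variants, insofar as these reach the constraint sets only through our oracles. Fix $\beta$, let $S\to\infty$, and let $l/h^2\to\infty$. To find, with constant probability and $S^{o(1)}$ queries per coordinate, a word of a code of size $S^{Rl}$ in a product of random sets of density $\beta$, one needs $R\ge1-\beta-o(1)$. This holds for every code and every decoder, classical or quantum. It does not apply to algorithms that can test membership in the sets.

\section{The One-Sample Construction $\qw$}

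From now on $\Sigma=\bool^n$ with $n\ge2$, the security parameter $\kappa$ is a positive integer, and $l\ge n^4\kappa$.

Here is the idea. A quantum sample has squared overlap at least $\beta$ with the uniform superposition. In a typical branch of a product of $l$ samples, at least about $\beta l$ positions are therefore uniform, and shifting them changes nothing. These positions play the part of the dry spots in a wet paper code \cite{FGLS05}. The sender uses them to set a syndrome, which the receiver can compute without knowing where they were. The sender must not find out where they were either, since that measurement would destroy the interference that keeps the output legal.

\subsection{Setting a Syndrome}

Let $F$ denote the Hadamard transform. If $D$ is a distribution on $\bool^u$ with all probabilities at most $p$, then $\sqrt{D(s)}\ge D(s)/\sqrt p$. So measuring $F\ket D$ gives zero with probability
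\begin{equation}\label{eq-overlap}
2^{-u}\Bigl(\sum_s\sqrt{D(s)}\Bigr)^2\ge\frac1{p\,2^u}.
\end{equation}

A \emph{code} is an injective linear map $G:\Ftwo^k\to(\Ftwo^u)^l$ together with a function $\Dec$ in the opposite direction. Call $\zeta$ \emph{correctable} if $\Dec(Gy+\zeta)=y$ for all $y$. The next lemma is Regev's reduction, stated so as to control the output distribution.

\begin{lemma}\label{lem-embed}
There is a procedure $\Embed(\ket\phi,\mu)$ that takes one copy of any $ul$-qubit state and any $\mu\in\Ftwo^k$, and always outputs $z$ with $G^Tz=\mu$. Let $\eta$ be the probability that measuring $F\ket\phi$ gives an uncorrectable string. If $\mu$ is uniform, then $z$ is within statistical distance $\sqrt{2\eta}$ of a measurement of $\ket\phi$. The procedure runs in polynomial time if $\Dec$ does.
\end{lemma}

\begin{proof}
Let $G^-$ be a linear left inverse of $G$, and put $\Dec'(\zeta)=G^-\zeta+\Dec(\zeta+GG^-\zeta)$. Then $\Dec'(Gy+\zeta)=y+\Dec'(\zeta)$ for all $y$ and $\zeta$. Also $\Dec'(\zeta)=0$ if $\zeta$ is correctable.

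Write $F\ket\phi=\sum_\zeta a_\zeta\ket\zeta$. The procedure prepares $2^{-k/2}\sum_y(-1)^{\mu\cdot y}\ket y\otimes F\ket\phi$. It adds $Gy$ to the second register, and then adds $\Dec'$ of the second register to the first. Finally it applies $F$ to the second register and measures that register. Just before the measurement, the state is
\[
2^{-k/2}\sum_{y,\zeta}(-1)^{\mu\cdot y}a_\zeta\ket{\Dec'(\zeta)}\otimes F\ket{Gy+\zeta}.
\]
Since $\bra zF\ket{Gy+\zeta}=(-1)^{y\cdot G^Tz}\bra zF\ket\zeta$, summing over $y$ turns this into $2^{k/2}(I\otimes P_\mu)\ket{\phi'}$. Here $P_\mu$ projects onto the strings with $G^Tz=\mu$, and
\[
\ket{\phi'}=\sum_\zeta a_\zeta\ket{\Dec'(\zeta)}\otimes F\ket\zeta.
\]
Thus the output always has syndrome $\mu$. For uniform $\mu$, it is distributed as a measurement of the second register of $\ket{\phi'}$. The inner product of $\ket{\phi'}$ with $\ket0\ket\phi$ is at least $1-\eta$, so their trace distance is at most $\sqrt{2\eta}$.
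\end{proof}

Fix $1\le u\le n$ and $0<\alpha\le1$. Call a random $\zeta\in(\Ftwo^u)^l$ \emph{$\alpha$-clean} if at least $(\alpha-1/n)l$ of its symbols are zero and, given their positions, the other symbols are independent uniform nonzero vectors.

\begin{lemma}\label{lem-codes}
For each of the following codes, every $\alpha$-clean $\zeta$ is correctable except with probability $e^{-2l/n^2}$:
\begin{enumerate}
\item[(a)] a random code, chosen independently of $\zeta$, with $k\ge(\alpha u-3)l$;
\item[(b)] an explicit code with polynomial-time $\Dec$ and $k\ge(\alpha u-2\log l-4)l$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the required bound on $k$ is not positive, take $k=0$. Otherwise let $l_0=\lceil(\alpha-1/n)l\rceil$.

(a) Take $k=ul_0-2l$ and a uniformly random injective $G$. The set $\mathcal E$ of strings with at least $l_0$ zero symbols has density at most $2^{l-ul_0}$. Let $\Dec(z)$ search for $y$ with $z+Gy\in\mathcal E$. A string $\zeta\in\mathcal E$ is correctable unless $\zeta+Gy\in\mathcal E$ for some $y\ne0$. Each such $Gy$ is a uniform nonzero vector, so this has probability at most $2^k2^{l-ul_0}=2^{-l}\le e^{-2l/n^2}$.

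(b) We use the standard device of turning most errors into erasures with check bits. Let $u_0=\lceil\log n\rceil$. Since $u>2\log l$, the field of size $2^{u-u_0}$ has at least $l$ elements. Take a Reed--Solomon code over this field, of length $l$ and dimension $k'=l_0-\lceil2l/n\rceil\ge(\alpha-4/n)l$. Prefix each symbol with $u_0$ zeros. Then $k=(u-u_0)k'\ge(\alpha u-u_0-4)l$.

The decoder erases every symbol whose prefix is nonzero. A nonzero symbol of $\zeta$ escapes erasure with probability at most $1/n$. By Hoeffding's inequality, at most $2l/n$ symbols escape, except with probability $e^{-2l/n^2}$. In that case twice the number of errors plus the number of erasures is at most $l-l_0+2l/n\le l-k'$. Such patterns can be corrected in polynomial time \cite{MS77}.
\end{proof}

The errors that a worst-case channel produces need not be uniform, so we randomize them with the key. The key consists of a code from Lemma~\ref{lem-codes}, independent uniform invertible $u\times u$ matrices $\sigma_1,\dots,\sigma_l$, and a uniform pad $\mu_0\in\Ftwo^k$.

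\medskip\noindent
\begin{minipage}[t]{0.53\textwidth}
\begin{tabbing}
123\=\kill
\textbf{Procedure} $\Write(K,\ket\phi,m)$:\\
\>apply $\ket s\mapsto\ket{\sigma_is}$ to register $i$, for each $i$\\
\>$z\gets\Embed(\text{resulting state},\,m+\mu_0)$\\
\>\texttt{output} $(\sigma_1^{-1}z_1,\dots,\sigma_l^{-1}z_l)$
\end{tabbing}
\end{minipage}%
\begin{minipage}[t]{0.45\textwidth}
\begin{tabbing}
123\=\kill
\textbf{Procedure} $\Read(K,t)$:\\
\>$z\gets(\sigma_1t_1,\dots,\sigma_lt_l)$\\
\>\texttt{output} $G^Tz+\mu_0$
\end{tabbing}
\end{minipage}
\medskip

\begin{lemma}\label{lem-write}
$\Read$ always recovers $m$ from the output of $\Write$. Let $\ket\phi$ be a random state independent of the key. Suppose that measuring $F\ket\phi$ gives fewer than $(\alpha-1/n)l$ zero symbols with overall probability at most $\eta_0$. Then the statistical distance between the output of $\Write$ and a measurement of $\ket\phi$, averaged over $\ket\phi$, is at most $\sqrt{2(\eta_0+e^{-2l/n^2})}$.
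\end{lemma}

\begin{proof}
The first claim follows from $G^Tz=m+\mu_0$. Applying $\sigma_i$ multiplies the $i$th symbol of the Hadamard-basis outcome by $(\sigma_i^T)^{-1}$. This keeps the zero symbols and replaces the others by independent uniform nonzero vectors. Conditioned on having enough zeros, the outcome is therefore $\alpha$-clean. So the quantity $\eta$ of Lemma~\ref{lem-embed} has mean at most $\eta_0+e^{-2l/n^2}$ over $\ket\phi$, the code and the $\sigma_i$. The string $m+\mu_0$ is uniform and independent of all of these. Apply Lemma~\ref{lem-embed} and Jensen's inequality.
\end{proof}

\subsection{The Stegosystem}

Let $P$ be the joint distribution of the next $l$ documents. The encoder of $\qw$ makes $l$ queries, each time using the earlier answers, unmeasured, as the history. This produces $\ket P=\sum_t\sqrt{P(t)}\ket t$. It then outputs $\Write(K,\ket P,m)$ with $u=n$ and $\alpha=\beta^{r+1}$, where $r$ bounds the memory of the channel. The decoder is $\Read$. On a product channel, the encoder needs nothing but one copy of each $\ket{D_i}$.

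\begin{theorem}\label{thm-one}
Let $l\ge(r+1)n^4\kappa$. On every channel with min-entropy $h$ and memory $r$, the stegosystem $\qw$ makes one query per document, has unreliability $0$, and has insecurity at most $(r+1)2^{-\kappa}$. With code (a), its rate is at least $\beta^{r+1}n-3$. With code (b), it runs in polynomial time and its rate is at least $\beta^{r+1}n-2\log l-4$.
\end{theorem}

\begin{proof}
Only $\eta_0$ remains to be bounded. Fix a residue class $I$ of positions modulo $r+1$. The distribution of the Hadamard-basis outcomes in $I$ does not change if we measure all other positions in the standard basis. We do so from left to right.

When we reach $i\in I$, the preceding $r$ documents are fixed. By the memory assumption, positions $i,\dots,l$ then hold the quantum sample of the channel's continuation, whatever the other earlier outcomes were. Measure the $r'=\min\{r,l-i\}$ documents that follow position $i$. Call the result $s$, and let $p(s)$ be its conditional probability. Later documents depend only on $s$, so position $i$ now holds the quantum sample of $t_i$ given $s$. Every value of $t_i$ has conditional probability at most $H^{-(r'+1)}/p(s)$. By (\ref{eq-overlap}), the outcome at $i$ is zero with probability at least
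\[
\sum_sp(s)\cdot\frac{H^{r'+1}p(s)}{S}\ge\frac{H^{r'+1}}{S\cdot S^{r'}}\ge\beta^{r+1}=\alpha.
\]

The number of zeros in $I$ therefore stochastically dominates a binomial variable with parameters $|I|\ge n^4\kappa$ and $\alpha$. It falls below $(\alpha-1/n)|I|$ with probability at most $e^{-2n^2\kappa}$. A union bound over the classes gives $\eta_0\le(r+1)e^{-2n^2\kappa}$. By Lemma~\ref{lem-write}, the insecurity is at most $\sqrt{2(r+2)}\,e^{-n^2\kappa}\le(r+1)2^{-\kappa}$.
\end{proof}

We do not know whether the factor $\beta^{r+1}$ is optimal for $r\ge1$.

\subsection{Reusable Keys}\label{sec-keys}

With code (b), the one-time key can be derived from a pseudorandom function and a shared message counter. Suppose the function is secure against polynomial-time quantum distinguishers that have the channel oracle and query the function classically. Replace it by a random function and apply Theorem~\ref{thm-one} to one message at a time. This shows that the system is computationally secure for polynomially many adaptively chosen hiddentexts. Like the stateful system of \cite{DIRR09}, it then needs only a short key and a counter.

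\section{The Many-Sample Construction $\pfx$}

Further queries can be spent on steering the first $v$ bits of each document, after a secret change of basis. The remaining bits stay in superposition, so on a product channel they are still available to $\Write$. We steer one bit at a time, by a rule that preserves the distribution exactly. With two samples, the rule reduces to the two-draw rejection sampler of \cite{HLvA02}.

Fix an integer $v$ with $0\le v\le h<n$. The key contains uniform invertible $n\times n$ matrices $\pi_1,\dots,\pi_l$ and uniform pad bits $o_{i,j}$, all independent. At position $i$, with history $\his$, let $p(a)$ be the probability that $\pi_is$ begins with $a$ when $s$ is drawn from $D_\his$.

The subroutine $\Cond(a)$ returns a quantum sample of $\pi_is$ conditioned on the prefix $a$. With a type-1 oracle, it takes samples and measures whether the prefix is $a$, until it is. With a type-2 oracle, it uses amplitude amplification with unknown success probability, which succeeds after an expected $O(p(a)^{-1/2})$ calls to the preparation and its inverse \cite[Theorem 3]{BHMT02}. The iterates stay in the plane spanned by the good and bad components. Measuring only the success flag therefore leaves exactly the desired state. For either type the expected cost is $O(p(a)^{-1/\gamma})$, and for the empty prefix it is one query.

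Let $C$ be an error-correcting code with codewords in $\bool^{l\times v}$, chosen below, and let $N_j=2^{\lceil(v-j)/4\rceil}$.

\begin{tabbing}
123\=123\=123\=\kill
\textbf{Procedure} $\pfx.\SE(K,m,\his)$:\\
\>\texttt{for} $i\gets1$ \texttt{to} $l$:\\
\>\>$a\gets$ the empty string\\
\>\>\texttt{for} $j\gets1$ \texttt{to} $v$:\\
\>\>\>measure bit $j$ of $N_j$ outputs of $\Cond(a)$; let $\theta$ be the fraction of ones\\
\>\>\>\texttt{if} $C(m)_{i,j}\oplus o_{i,j}=1$ \texttt{then} $\theta'\gets\min\{1,2\theta\}$ \texttt{else} $\theta'\gets\max\{0,2\theta-1\}$\\
\>\>\>append to $a$ a bit that is 1 with probability $\theta'$\\
\>\>$\ket a\ket{\phi_i}\gets\Cond(a)$\\
\>\>measure $\ket{\phi_i}$ to get $s$; \ $t_i\gets\pi_i^{-1}(a,s)$; \ append $t_i$ to $\his$\\
\>\texttt{output} $t_1\dots t_l$
\end{tabbing}
The decoder takes the first $v$ bits of each $\pi_it_i$, removes the pad, and decodes $C$.

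\begin{theorem}\label{thm-prefix}
Let $l\ge n^4\kappa$. On every channel of min-entropy $h$, the stegosystem $\pfx$ has insecurity $0$ and makes an expected $O(2^{v/\gamma})$ queries per document. For a suitable $C$, it has unreliability at most $2^{-\kappa}$ and rate $v-O(1)$. For a $C$ with polynomial-time encoding and decoding, the same holds with rate $v-O(\log l)$.
\end{theorem}

\begin{proof}
\emph{Security.} Each pad bit is fresh, so given $\theta$ the appended bit is 1 with probability
\[
\tfrac12\bigl(\min\{1,2\theta\}+\max\{0,2\theta-1\}\bigr)=\theta.
\]
The mean of $\theta$ is $p(a1)/p(a)$. Hence, given $\pi_i$ and everything before position $i$, each prefix has distribution $p$, and $t_i$ has distribution $D_\his$.

\emph{Queries.} A prefix $a$ of length $j$ drawn from $p$ satisfies $\E[1/p(a)]\le2^j$. By Jensen's inequality, $\Cond(a)$ costs $O(2^{j/\gamma})$ on average. The total per document is $O\bigl(2^{v/\gamma}+\sum_{j\le v}N_j2^{j/\gamma}\bigr)=O(2^{v/\gamma})$.

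\emph{Errors.} Given $\theta$, the appended bit differs from $C(m)_{i,j}\oplus o_{i,j}$ with probability $|\theta-1/2|$. Condition on everything before position $i$. Then
\[
\sum_{|a|=j-1}\bigl(p(a0)-p(a1)\bigr)^2=\sum_{s,s'}D_\his(s)D_\his(s')\,\tau\bigl(\pi_i(s+s')\bigr),
\]
where $\tau$ is $1$ on strings beginning with $0^j$, is $-1$ on strings beginning with $0^{j-1}1$, and is $0$ elsewhere. For $s\ne s'$ the argument of $\tau$ is a uniform nonzero vector, so $\tau$ has negative mean. The terms with $s=s'$ contribute at most $2^{-h}$. By Cauchy--Schwarz, $\E\sum_a|p(a0)-p(a1)|\le2^{(j-1-h)/2}$. Adding the sampling error of $\theta$, we find that bit $j$ is wrong with probability at most
\[
\tfrac12\,2^{(j-1-h)/2}+\tfrac12\,N_j^{-1/2}\le2^{-(v-j)/8}.
\]

Give an error in bit $j$ the weight $v-j+1$. The weight of the errors at one position lies in $[0,n^2]$, and its conditional mean is at most $\sum_{d\ge0}(d+1)2^{-d/8}<146$. By the Azuma--Hoeffding inequality, the total weight is at most $147l$, except with probability $e^{-2l/n^4}\le2^{-\kappa}$.

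\emph{The code.} The number of patterns of weight at most $294l$ is at most
\[
2^{294l}\prod_{d=1}^v(1+2^{-d})^l\le2^{296l}.
\]
A greedy choice therefore gives at least $2^{(v-296)l}$ codewords at pairwise weighted distance more than $294l$. This code corrects every pattern of weight at most $147l$.

For the efficient version, note that such a pattern has at most $147l$ wrong bits. A shortened binary BCH code of length $vl$ corrects that many errors in polynomial time, with redundancy at most $147l\lceil\log(vl+1)\rceil=O(l\log l)$ \cite{MS77}. If either bound on the rate is not positive, use a single codeword.
\end{proof}

We have not tried to optimize these constants.

On a product channel the encoder can move to position $i+1$ without knowing $t_i$. Let $\pfx^+$ be the following system for two-part messages $(m_1,m_2)$. It chooses the prefixes as $\pfx$ does for $m_1$, but leaves every $\ket{\phi_i}$ unmeasured. It then obtains all the suffixes from $\Write(K',\ket{\phi_1}\cdots\ket{\phi_l},m_2)$, with $u=n-v$, $\alpha=\beta$ and an independent key $K'$. The receiver decodes $m_1$ from the prefixes of the $\pi_it_i$ and applies $\Read$ to their suffixes.

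\begin{theorem}\label{thm-combined}
Let $l\ge n^4\kappa$. On every product channel of min-entropy $h$, the stegosystem $\pfx^+$ makes an expected $O(2^{v/\gamma})$ queries per document and has unreliability and insecurity at most $2^{-\kappa}$. Its rate is at least $v+\beta(n-v)-O(1)$. With the polynomial-time codes, its rate is at least $v+\beta(n-v)-O(\log l)$.
\end{theorem}

\begin{proof}
The claims about queries, reliability and rate follow from Theorem~\ref{thm-prefix} and Lemmas~\ref{lem-codes} and~\ref{lem-write}. For security, we check that fixing a prefix does not reduce the overlap with the uniform superposition on average.

Given the prefix $a$, every suffix has probability at most $1/(Hp(a))$. The prefix has distribution $p$. By (\ref{eq-overlap}), measuring $F\ket{\phi_i}$ gives zero with probability at least
\[
\sum_{|a|=v}p(a)\cdot\frac{Hp(a)}{2^{n-v}}=\beta\,2^v\sum_ap(a)^2\ge\beta.
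\]
These events are independent across positions, so $\eta_0\le e^{-2l/n^2}$. Replacing $\Write$ by a measurement gives $\pfx$, whose output has exactly the distribution of the channel. By Lemma~\ref{lem-write}, the insecurity is at most $2e^{-l/n^2}\le2^{-\kappa}$.
\end{proof}

Given a budget $q\ge1$, take the largest integer $v\le h$ whose cost bound is at most $q$. Such a $v$ exists, because $v=0$ costs exactly one query per document, and it satisfies $v\ge L-O(1)$. Theorem~\ref{thm-prefix} then gives rate $L-O(1)$, and Theorem~\ref{thm-combined} gives rate at least $\beta h+(1-\beta)L-O(1)$. Together with Corollary~\ref{cor-rate}, this establishes all three rows of the table in the introduction.

\begin{thebibliography}{99}
\small
\bibitem{AT03} D. Aharonov and A. Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. \emph{STOC}, 2003.
\bibitem{BHV26} J. Bostanci, A. Huang, and V. Vaikuntanathan. Separating quantum and classical advice with good codes. arXiv:2602.09385.
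\bibitem{BHMT02} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305, 2002.
\bibitem{CT25} A. Chailloux and J.-P. Tillich. Quantum advantage from soft decoders. \emph{STOC}, 2025.
\bibitem{CLZ22} Y. Chen, Q. Liu, and M. Zhandry. Quantum algorithms for variants of average-case lattice problems via filtering. \emph{EUROCRYPT}, 2022.
\bibitem{DIRR09} N. Dedi\'c, G. Itkis, L. Reyzin, and S. Russell. Upper and lower bounds on black-box steganography. \emph{J. Cryptology} 22(3):365--394, 2009. arXiv:0806.0837.
\bibitem{FGLS05} J. Fridrich, M. Goljan, P. Lison\v{e}k, and D. Soukal. Writing on wet paper. \emph{IEEE Trans. Signal Processing} 53(10), 2005.
\bibitem{GGJL25} M. G\"o\"os, T. Gur, S. Jain, and J. Li. Quantum communication advantage in TFNP. arXiv:2411.03296.
\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
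\bibitem{Hop04} N. Hopper. \emph{Toward a Theory of Steganography}. PhD thesis, Carnegie Mellon University, 2004.
\bibitem{HLvA02} N. Hopper, J. Langford, and L. von Ahn. Provably secure steganography. \emph{CRYPTO}, 2002.
\bibitem{J25} S. Jordan et al. Optimization by decoded quantum interferometry. arXiv:2408.08292.
\bibitem{KRRS09} A. Kiayias, Y. Raekow, A. Russell, and N. Shashidhar. Efficient steganography with provable security guarantees. arXiv:0909.3658.
\bibitem{K26} M. Kramer, E. Gil-Fuster, B. Jones, J. Eisert, and F. Schreiber. A provable quantum advantage for approximate optimization via decoded quantum interferometry. arXiv:2610.02145.
\bibitem{Liu23} Q. Liu. Non-uniformity and quantum advice in the quantum random oracle model. \emph{EUROCRYPT}, 2023.
\bibitem{MS77} F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{Reg09} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56(6), 2009.
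\bibitem{SB10} B. Shaw and T. Brun. Quantum steganography. arXiv:1006.1934.
\bibitem{Spa08} R. \v{S}palek. The multiplicative quantum adversary. \emph{CCC}, 2008.
\bibitem{TB19} M. Tahmasbi and M. Bloch. Steganography protocols for quantum channels. arXiv:1907.09602.
\bibitem{WY26} K. Wu and G. Yang. Exponential quantum advantages for decoded quantum interferometry in the streaming setting. arXiv:2610.01902.
\bibitem{YZ24} T. Yamakawa and M. Zhandry. Verifiable quantum advantage without structure. \emph{J. ACM} 71(3), 2024.
\bibitem{Zha19} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.
\bibitem{Zha25} M. Zhandry. A note on quantum-secure PRPs. \emph{Quantum} 9, 2025.
\end{thebibliography}

\end{document}
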